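# Generic superposition leaves little room for secret experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adsera proved that a polynomial layer is close to a sparse Mixture of Experts (MoE) whenever it has rank-$r$ interactions with the features of a sparse dictionary. We ask which layers meet this condition when the features are in superposition, that is, when there are $m>d$ features in dimension $d$.

For almost every dictionary with $m\ge(1+\varepsilon)d$, every such layer is a mixture of $O_\varepsilon(r)$ fixed affine maps. This holds in every degree, even if the layer is chosen after the dictionary. The number of affine maps also determines, up to a constant factor, the expert output dimension needed to compute a polynomial exactly with one smooth expert per feature. A generic GELU layer needs $\Omega_\varepsilon(d)$ neurons per expert.

Both results follow from a theorem in linear algebra. A linear matrix-valued map on $\mathbb R^d$ with average rank $r$ at $m$ generic points has rank at most $(m/(m-d))^{1+o(1)}\,r$ everywhere, whatever the size of the matrices. The exponent is optimal. The proof uses quantum-proof randomness extractors.

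## 1 Introduction

Boix-Adsera [Boi25] proposed that the dense MLP layers of language models behave like sparse MoEs, and supported this with distillation experiments. The theoretical argument starts from the observation that activations are sparse combinations of feature vectors $v_1,\dots,v_m\in\mathbb R^d$ [Bri+23], and assigns one expert to each feature. For nonlinear layers it needs a further assumption: contracting the layer's tensor with any one feature must leave a tensor of rank at most $r$.

When the features form a basis, this assumption is easy to meet, because the $d$ contractions can be chosen independently. Language models, however, are thought to store many more features than they have dimensions [Elh+22]. Each linear relation among the features then imposes a relation among the contractions.

> *Which layers can have low-rank interactions with more features than there are dimensions?*

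**Our contributions.** We answer this question for generic dictionaries. These include, almost surely, the random dictionaries that motivate the approximate orthogonality assumption of [Boi25].

1. **Slight superposition makes low rank spread to all directions.** With $m=d$, the interaction rank in a typical direction can be $d$ times its value on the features. With $m=(1+\varepsilon)d$ generic features, the largest possible ratio is $\varepsilon^{-1-o(1)}$ as $\varepsilon\to0$, uniformly in $d$. As a result, the nonlinear theorem of [Boi25] covers only mixtures of $O_\varepsilon(r)$ affine maps.

2. **Other smooth experts do no better.** Let each expert be any smooth function of the input and of its own feature's coefficient. The output dimension needed for exact computation is again, up to constants, the number of affine maps in such a mixture.

3. **A weaker limit survives approximation.** For every incoherent, well-conditioned overcomplete dictionary, we prove a noise-tolerant version with a ratio of about $\sqrt d$. For some non-generic dictionaries this order is optimal.

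Section 2 gives definitions and Section 3 states the results. Sections 4 and 5 discuss their scope and earlier work. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Dictionaries and feature interactions

A *dictionary* is a matrix $V=(v_1,\dots,v_m)\in\mathbb R^{d\times m}$ of rank $d$, and a *relation* is a vector in $\ker V$. "Almost every" refers to Lebesgue measure. Our almost-everywhere statements are invariant under rescaling the $v_i$, so they also hold for independent uniform unit vectors. We write $\|\cdot\|_1$ for the trace norm and $C$ for universal constants.

**Definition 2.1** ([Boi25, Appendix C]). Let $f(x)=A(\cdot,x,\dots,x)$ with $A\in(\mathbb R^d)^{\otimes(p+1)}$. Then $f$ has *rank-$r$ interactions* if each contraction $Av_i$ along the last index has tensor rank at most $r$.

Flatten $Av$ into a $d\times d^{p-1}$ matrix $M(v)$. Then $f(x)=M(x)x^{\otimes(p-1)}$ and $\operatorname{rank}M(v_i)\le r$. This suggests the following quantity.

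**Definition 2.2** (Gain). A *pencil* is a linear map $M$ from $\mathbb R^d$ to real matrices of some fixed size. Let $\operatorname{mrk}(M)=\max_v\operatorname{rank}M(v)$, and
$$\operatorname{gain}(V)=\sup_{M\ne0}\ \frac{\operatorname{mrk}(M)}{\frac1m\sum_i\operatorname{rank}M(v_i)},$$
where the supremum ranges over pencils of all sizes.

A basis has gain $d$. For the standard basis this is attained by $M(v)=\operatorname{diag}(v)$.

### 2.2 Dense and sparse mixtures

**Definition 2.3** (Mixture rank). For a polynomial $f:\mathbb R^d\to\mathbb R^d$, let $\operatorname{mix}(f)$ be the least $R$ such that
$$f(x)=\sum_{l=1}^R q_l(x)\,(L_lx+u_l)$$
for some scalar polynomials $q_l$, matrices $L_l$ and vectors $u_l$.

This is a mixture of $R$ affine experts that are always active. It makes no reference to a dictionary.

**Definition 2.4** (Feature-routed MoE). A *feature-routed MoE of width $w$* consists of smooth experts $E_1,\dots,E_m:\mathbb R^d\times\mathbb R\to\mathbb R^d$. Each satisfies $E_i(x,0)=0$ and takes values in a subspace $W_i$ of dimension at most $w$. The MoE *computes $f$ on $k$-sparse inputs* if
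$$f(Va)=f(0)+\sum_i E_i(Va,a_i)\qquad\text{for all }a\in[0,1]^m\text{ with }\|a\|_0\le k.$$

The main example is $E_i(x,a)=a\,A_i\sigma(B_ix)$, a $w$-neuron MLP gated by a sparse autoencoder coefficient. The experts of [Boi25] are $\langle v_i,x\rangle M(v_i)x^{\otimes(p-1)}$ for unit vectors $v_i$. Replacing the estimate $\langle v_i,x\rangle$ by the true coefficient $a_i$ removes their approximation error and gives a feature-routed MoE of width $r$.

The following classical fact links maximal rank to mixture rank.

**Lemma 2.5** (Flanders [Fla62]). *If $M_0$ has the largest rank in a real or complex linear space of matrices, then every matrix in the space maps $\ker M_0$ into $\operatorname{im}M_0$.*

For a pencil $M$, let $\Pi$ and $\Pi'$ project orthogonally onto the column and row spaces of $M_0$. The lemma gives $M(v)=\Pi M(v)+(I-\Pi)M(v)\Pi'$. Expanding $\Pi$ in the first term and $\Pi'$ in the second into rank-one projections, we get
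$$\operatorname{mix}\big(x\mapsto M(x)\phi(x)\big)\le2\operatorname{mrk}(M)\quad\text{for every polynomial map }\phi.\tag{2.1}$$

## 3 Main results: superposition limits secret MoE structure

Throughout, $m>d$ and
$$\kappa=\frac m{m-d},\qquad G(\kappa)=\kappa\exp\!\big(C\ln^3(2+\ln\kappa)\big).$$
Thus $G(\kappa)=\kappa^{1+o(1)}$ as $\kappa\to\infty$. If $m\ge(1+\varepsilon)d$, then $\kappa\le1+1/\varepsilon$.

### 3.1 For generic dictionaries, low-rank interactions force a small affine mixture

**Theorem 3.1** (Gain of a generic dictionary). *There is a universal constant $C$ such that, for all $m>d\ge1$, almost every dictionary satisfies*
$$\kappa/4\le\operatorname{gain}(V)\le G(\kappa).$$

*Proof sketch.* Regard $(M(v_1),\dots,M(v_m))$ as a codeword with matrix symbols. Its parity checks are the relations of $V$, and its weight is the sum of the ranks. We must show that the weight is large compared with $\operatorname{mrk}(M)$.

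We first build one special code with this property. A low-weight codeword can be compressed and rescaled so that its column spaces are evenly spread, and likewise its row spaces. A quantum-proof extractor then splits the coordinates into buckets within which these spaces overlap very little. A few checks per bucket rule out such a codeword.

Compactness extends the conclusion to a neighborhood of the special code, for each matrix size. Failure is an algebraic condition, so it can then occur only on a null set. Appendix A gives the full proof. ∎

Combining the theorem with (2.1) answers our question.

**Corollary 3.2.** *For almost every dictionary, every homogeneous polynomial $f$ with rank-$r$ interactions, of any degree, satisfies $\operatorname{mix}(f)\le2G(\kappa)\,r$.*

**Remark 3.3** (The role of superposition). The map $x\mapsto(x_1^2,\dots,x_d^2)$ has rank-one interactions with the standard basis, yet its mixture rank is at least $d/2$ (Appendix B.2). With one percent more features in generic position, rank-one interactions force bounded mixture rank.

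**Remark 3.4** (Order of quantifiers). The layer may depend arbitrarily on the dictionary. Already a quadratic layer has about $d^3$ parameters, against $md$ for the dictionary, so a direct parameter count does not give the theorem.

**Remark 3.5** (The upper bound is not $O(\kappa)$). If $2\le m-d\le\log_4m$, almost every dictionary has gain at least $m/8$ (Appendix A.6). At the top of this range the gain is $\Omega(\kappa\log\kappa)$.

### 3.2 Mixture rank determines the width of feature-routed MoEs

Low-rank interactions are only a sufficient condition in [Boi25], so a different choice of experts might conceivably cover more layers. For exact computation with smooth experts, it does not.

**Theorem 3.6** (Characterization of expert width). *Let $1\le p\le k$ and $m\ge d+p+\sqrt{2m}$. For almost every dictionary, the following hold.*

*(a) If a feature-routed MoE of width $w$ computes a smooth map $f$ on $k$-sparse inputs, then the degree-$p$ Taylor polynomial of $f$ at $0$ has mixture rank at most $2G(\kappa)w+1$.*

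*(b) Every polynomial $f$ is computed on $k$-sparse inputs by a feature-routed MoE of width $2\operatorname{mix}(f)$.*

*Proof sketch.* Mixed derivatives in distinct coefficients express the derivatives of $f$ through those of the experts. We show that the experts' derivatives must satisfy every relation of the dictionary. They are therefore the values of a single pencil, to which Theorem 3.1 applies. See Appendix B. ∎

**Corollary 3.7** (Generic MLPs need wide experts). *Let $m\ge d+2+\sqrt{2m}$, and let $V$ satisfy Theorem 3.6 with $p=k=2$. Let $f(x)=A\sigma(Bx)$ have at least $d$ neurons, where $\sigma$ is smooth and $\sigma''(0)\neq0$. Unless $(A,B)$ lies in a null set that does not depend on $V$, every feature-routed MoE computing $f$ on $2$-sparse inputs has width*
$$w\ge\frac{d-2}{4G(\kappa)}.$$
*With exactly $d$ neurons, it suffices that $A$ and $B$ are invertible.*

GELU and SiLU satisfy the condition on $\sigma$. For $m\ge2d$ and a layer of width $4d$, a single expert thus needs a constant fraction of the layer's neurons.

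### 3.3 For approximate interactions, incoherence gives a limit of order $\sqrt d$

**Theorem 3.8** (Robust version). *Let the $v_i$ be unit vectors with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$, and with $\sum_iv_iv_i^\top\succeq\lambda I$ for some $\lambda\ge2$. Let $M$ be a pencil and $L_1,\dots,L_m$ matrices of rank at most $r$, such that*
$$\tfrac1m\textstyle\sum_i\|M(v_i)\|_F^2=1,\qquad \tfrac1m\sum_i\|M(v_i)-L_i\|_F^2\le\delta^2.$$
*Then for every integer $R\ge1$ there is a pencil $M'$ with $\operatorname{mrk}(M')\le2R$ and*
$$\Big(\tfrac1m\textstyle\sum_i\|M(v_i)-M'(v_i)\|_F^2\Big)^{1/2}\le6\delta+4\sqrt{\dfrac{\mu mr}{\lambda R}}.$$

The proof is in Appendix C. For random unit vectors with $16d\le m\le\operatorname{poly}(d)$, with high probability $\lambda=\Omega(m/d)$ and $\mu=O(\sqrt{\log d/d})$. The last term is then small once $R\gg r\sqrt{d\log d}$.

**Remark 3.9** (Special dictionaries attain $\sqrt d$). Let $d=s^2$, and let $h_1,\dots,h_s$ be a normalized Hadamard basis of $\mathbb R^s$. The $2d$ vectors $e_a\otimes e_b$ and $h_a\otimes h_b$ have $\mu=1/\sqrt d$ and $\lambda=2$. The pencil $\operatorname{diag}(\langle e_l\otimes h_l,v\rangle)_{l\le s}$ has rank one at each of them, and its maximal rank is $\sqrt d$. So approximate orthogonality cannot replace genericity in Theorem 3.1.

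By Lemma 2.5, a pencil of maximal rank at most $2R$ vanishes after left and right projections of corank at most $2R$. Such projections retain at least a fraction $1-4R/\sqrt d$ of the squared norm of this example. So Theorem 3.8 does need $R=\Omega(\sqrt d)$.

## 4 Discussion

For linear layers, [Boi25] needs only sparsity and approximate orthogonality, and a random dictionary serves well. For nonlinear layers, the linear relations among features matter too. Suppose a layer has large mixture rank but low-rank interactions with a substantially overcomplete dictionary. Then that dictionary must lie in an exceptional algebraic set.

These results do not contradict the experiments of [Boi25], whose students are approximate and need not have one expert per feature. Theorems 3.1 and 3.6 concern exact identities, and we have not optimized their constants. With noise we prove only Theorem 3.8. We do not know whether its factor $\sqrt{d\log d}$ can be reduced to a constant for random dictionaries.

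## 5 Further related work

**MoE expressivity and interpretability.** The lower bounds of [BR25] and [Boi25] concern Gaussian or other rotationally invariant inputs, whereas ours concern dictionary-sparse inputs. The rank of the router is studied in [WGB26], and the dimension needed to read features linearly in [GKP26]. We give the router the true coefficients and bound the experts. Sparse mixtures of linear maps have been trained as replacements for MLPs [Lin+25, Old+25].

**Spaces of matrices.** Interpolating minors shows that rank at most $r$ at $\binom{d+r}{r+1}$ generic points forces rank at most $r$ everywhere. The algorithm of [BJP18] approximates the maximal rank, but chooses its points after seeing the pencil. The closest analytic counterpart we know is the noncommutative Khintchine inequality on small sample spaces, where fourth-moment arguments use about $d^2$ points [HM07, Pis09]. We know of no earlier bound on the maximal rank, within a constant factor, from $O(d)$ fixed points.

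**Sources of the method.** Local checks on the buckets of a pseudorandom graph come from expander codes [SS96], and one family of checks per scale appears in [GLR10]. Indyk [Ind07] combined extractors with uncertainty principles, and [FHS13] carried that combination into quantum information. Lemma A.3 uses Forster and Brascamp–Lieb scaling [For02, GGOW18]. Lemma A.4 is a matrix version of the high-entropy extractor constructions of [GW97, RVW00]. Remark 3.9 adapts the Dirac comb [DS89].

## A Proof of Theorem 3.1

Put $c=m-d$. A *codeword* of $H\in\mathbb C^{c\times m}$ is a tuple $M=(M_1,\dots,M_m)$ of complex matrices of a common size with $\sum_iH_{ji}M_i=0$ for all $j$. Let $\operatorname{wt}(M)=\sum_i\operatorname{rank}M_i$, and let $\operatorname{mrk}(M)$ be the largest rank in the span of the $M_i$. Every *compression* $(\Lambda M_i\Lambda')_i$ of a codeword is again a codeword.

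### A.1 Technical results from [DPVR12] and [HLW06]

An *$a$-source* is a finite family of Hermitian $n\times n$ matrices $0\preceq T_x\preceq I$ whose mass $N=\sum_x\operatorname{tr}T_x$ is at least $2^an$. The size $n$ is arbitrary. A list of maps $h$ into $[K]$ *spreads* the source with error $\eta$ if
$$\mathbb E_h\sum_{z\in[K]}\Big\|\sum_{x:\,h(x)=z}T_x-\frac1K\sum_xT_x\Big\|_1\le\eta N,$$
where $h$ is uniform in the list. Fix $\eta=1/100$.

**Proposition A.1** ([DPVR12, Corollary 5.4]). *There is an integer $c_0\ge0$ such that, for all integers $0\le a\le b$, some list of at most $\exp(C\ln^3(b+2))$ maps $\{0,1\}^b\to[2^{\max(a-c_0,0)}]$ spreads every $a$-source on $\{0,1\}^b$ with error $\eta$.*

At constant error, the cited result gives a quantum-proof strong extractor with seed length $O(\log^3b)$ and constant entropy loss. To obtain the form above, apply it to $\rho=N^{-1}\sum_x|x\rangle\langle x|\otimes T_x$. This state has conditional min-entropy at least $a$, because $\rho\preceq2^{-a}I\otimes(I/n)$. The case $a\le c_0$ is trivial.

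**Proposition A.2** (Constant-degree expanders; see [HLW06]). *There is an integer $c_1\geq1$ such that every finite set has a list of $2^{c_1}$ permutations whose average permutation matrix has norm at most $1/2$ on vectors with sum zero.*

Taking all $j$-fold products gives $2^{c_1j}$ permutations, with norm at most $2^{-j}$.

### A.2 Balancing a codeword

**Lemma A.3.** *Every nonzero codeword $M$ has an $n\times n$ compression $M'$, with $1\le n\le\operatorname{mrk}(M)$, such that $\tau=\operatorname{wt}(M')/n$ satisfies*
$$1\le\tau\le\frac{\operatorname{wt}(M)}{\operatorname{mrk}(M)},\qquad\sum_iP_i\preceq2\tau I,\qquad\sum_iQ_i\preceq2\tau I.$$
*Here $P_i$ and $Q_i$ are the orthogonal projections onto the column spaces of $M_i'$ and $M_i'^{\top}$.*

*Proof.* Among nonzero compressions, choose one that minimizes $\operatorname{wt}/\operatorname{mrk}$. This ratio takes finitely many values, and its minimum $\tau$ is at least $1$. Pass to an $n\times n$ submatrix that preserves the maximal rank $n$. The weight cannot increase, so by minimality it equals $\tau n$.

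Let $U_i\subseteq\mathbb C^n$ be the column spaces. Composing with the quotient by a proper subspace $W$ leaves maximal rank $n-\dim W$ and weight $\tau n-\sum_i\dim(U_i\cap W)$. Minimality gives
$$\sum_i\dim(U_i\cap W)\le\tau\dim W.\tag{A.1}$$

For each nonzero $U_i$, let $X_i$ be a basis matrix. For invertible $\Gamma$, define
$$\Phi(\Gamma)=\sum_i\ln\det(X_i^*\Gamma^*\Gamma X_i)-\tau\ln\det(\Gamma^*\Gamma).$$
We claim that $\Phi$ is bounded below. Write $\Gamma^*\Gamma=O\operatorname{diag}(\lambda)O^*$, with $O$ unitary and $\lambda_1\ge\dots\ge\lambda_n>0$. Fix a unitary $O_0$, and let $J_i$ index a row basis of $O_0^*X_i$ chosen greedily from the top. Applying (A.1) to the span of the last $n-j$ columns of $O_0$ gives $\sum_i|J_i\cap[j]|\ge\tau j$, with equality at $j=n$. Summation by parts yields
$$\sum_i\sum_{j\in J_i}\ln\lambda_j\ge\tau\sum_j\ln\lambda_j.$$
By Cauchy–Binet, $\Phi(\Gamma)\ge\sum_i\ln|\det(O^*X_i)_{J_i}|^2$. The right side is bounded below for $O$ near $O_0$. Compactness of the unitary group proves the claim.

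Choose $\Gamma$ with $\Phi(\Gamma)\le\inf\Phi+1/(4m)$. Let $S$ be the sum of the orthogonal projections onto the spaces $\Gamma U_i$. Set $Z=(\tau I-S)/(2m)$, so that $\|Z\|\le1/2$. Using $\ln\det Y\le\operatorname{tr}(Y-I)$ and $e^Z\preceq I+Z+Z^2$, we get
$$\Phi(e^{Z/2}\Gamma)-\Phi(\Gamma)\le\operatorname{tr}\big((S-\tau I)Z\big)+m\|Z\|_F^2=-\frac{\|S-\tau I\|_F^2}{4m}.$$
Hence $\|S-\tau I\|_F\le1$, and so $S\preceq2\tau I$. The same argument for the row spaces gives a matrix $\Gamma'$. Multiply the codeword by $\Gamma$ on the left and by $\Gamma'^\top$ on the right. ∎

### A.3 Spreading with few maps

The list in Proposition A.1 grows with $b$, which would make our bound depend on $d$. We need its size to depend only on $b-a$.

**Lemma A.4.** *Let $0\le a\le b$ be integers and let $\Delta=b-a$. Some list of at most $\exp(C\ln^3(\Delta+2))$ maps $\{0,1\}^b\to[K]$, with $2^{a-c_0}\le K\le2^a$, spreads every $a$-source with error $3\eta$.*

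*Proof.* Put $j=\Delta+7$ and $b_2=\Delta+c_0+c_1j$. If $b\le b_2$, use Proposition A.1. Otherwise put $b_1=b-b_2$ and write indices as $(y,x)\in\{0,1\}^{b_1}\times\{0,1\}^{b_2}$.

Let $K_2=2^{c_1j}$, and let $\pi_1,\dots,\pi_{K_2}$ be the $j$-fold products from Proposition A.2 on $\{0,1\}^{b_1}$. Let $\mathcal E$ be the list from Proposition A.1 for $(b_2-\Delta)$-sources on $\{0,1\}^{b_2}$. Its maps take values in $[K_2]$. Our list consists of the maps
$$h(y,x)=\big(\pi_{e(x)}(y),\,e'(x)\big),\qquad e,e'\in\mathcal E.$$
It has the required size, and $K=2^{b_1}K_2=2^{a-c_0}$.

Take an $a$-source $(T_{y,x})$ of mass $N$. Define
$$T_y=\sum_xT_{y,x},\qquad T=\sum_yT_y,\qquad \bar T_y=\frac1{K_2}\sum_zT_{\pi_z^{-1}(y)},$$
$$T'_{y,x}=T_{\pi_{e(x)}^{-1}(y),\,x},\qquad T'_y=\sum_xT'_{y,x}.$$

The block-diagonal matrices $\bigoplus_yT_{y,x}$, indexed by $x$, form a $(b_2-\Delta)$-source. Therefore
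$$\mathbb E_e\sum_{y,z}\Big\|\sum_{x:\,e(x)=z}T_{y,x}-\frac{T_y}{K_2}\Big\|_1\le\eta N.$$
Replace $y$ by $\pi_z^{-1}(y)$ and apply the triangle inequality over $z$. This gives
$$\mathbb E_e\sum_y\|T'_y-\bar T_y\|_1\le\eta N.\tag{A.2}$$

Expansion, applied to each matrix entry, gives
$$\sum_y\|\bar T_y-2^{-b_1}T\|_F^2\le4^{-j}\sum_y\|T_y\|_F^2\le4^{-j}2^{b_2}N.$$
By Cauchy–Schwarz and $n\le2^{-a}N$,
$$\sum_y\|\bar T_y-2^{-b_1}T\|_1\le2^{-j}\sqrt{2^bnN}\le2^{-j+\Delta/2}N\le\eta N.\tag{A.3}$$

For each fixed $e$, the matrices $\bigoplus_yT'_{y,x}$ also form a $(b_2-\Delta)$-source. Hence
$$\mathbb E_{e'}\sum_{y,z}\Big\|\sum_{x:\,e'(x)=z}T'_{y,x}-\frac{T'_y}{K_2}\Big\|_1\le\eta N.\tag{A.4}$$
The inner sum in (A.4) is the sum of the original source over $h^{-1}(y,z)$. Adding (A.2), (A.3) and (A.4) completes the proof. ∎

### A.4 Constructing one good code

We first analyze a single bucket. For a Hermitian matrix $Y$, let $Y_+$ denote its positive part.

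**Lemma A.5.** *Let $L\ge1$, and let $w_i$, $i\in\mathcal B$, be real unit vectors with $|\langle w_i,w_j\rangle|\le1/(4\sqrt L)$ for $i\ne j$. Suppose that $\sum_{i\in\mathcal B}w_iw_i^\top\otimes M_i=0$. Let $P_{\mathcal B}$ and $Q_{\mathcal B}$ be the sums of the orthogonal projections onto the column spaces of the $M_i$ and of the $M_i^\top$. Then*
$$\sum_{i\in\mathcal B}\operatorname{rank}M_i\le4\operatorname{tr}(P_{\mathcal B}-LI)_++4\operatorname{tr}(Q_{\mathcal B}-LI)_+.$$

*Proof.* Call the left side $\nu$. Write $M_i=X_iD_iY_i^\top$, where $D_i$ is invertible and $X_i,Y_i$ have orthonormal columns. Concatenate horizontally to form
$$X=[X_i]_i,\qquad\tilde X=[w_i\otimes X_i]_i,\qquad\tilde Y=[w_i\otimes Y_i]_i,$$
each with $\nu$ columns. The hypothesis says that $\tilde X\operatorname{diag}(D_i)\tilde Y^\top=0$. Thus
$$\dim\ker\tilde X+\dim\ker\tilde Y\ge\nu.\tag{A.5}$$

Split $X^*X=G_1+G_2$ with $G_2=(X^*X-LI)_+$. Then $\|G_1\|_F^2\le L\nu$. Since $XX^*=P_{\mathcal B}$, we also have $\operatorname{tr}G_2=\operatorname{tr}(P_{\mathcal B}-LI)_+$.

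Let $\Omega$ be the operation that erases diagonal blocks and multiplies block $(i,j)$ by $\langle w_i,w_j\rangle$. Then $\tilde X^*\tilde X=I+\Omega(G_1)+\Omega(G_2)$. We have $\|\Omega(G_1)\|_1\le\sqrt\nu\,\|\Omega(G_1)\|_F\le\nu/4$. By the Schur product theorem, $\Omega(G_2)$ is a difference of two positive semidefinite matrices, each of trace $\operatorname{tr}G_2$. Therefore
$$\dim\ker\tilde X\le\|\tilde X^*\tilde X-I\|_1\le\nu/4+2\operatorname{tr}(P_{\mathcal B}-LI)_+.$$
The same bound holds for $\tilde Y$ with $Q_{\mathcal B}$. Substitute both bounds into (A.5). ∎

**Proposition A.6.** *There are $H^\star\in\mathbb R^{c\times m}$ and $t\ge5m/G(\kappa)$ such that every codeword of $H^\star$ satisfies $\operatorname{wt}(M)\ge t\operatorname{mrk}(M)$.*

*Proof.* Let $b=\lceil\log_2m\rceil$, and identify $[m]$ with a subset of $\{0,1\}^b$. For a large constant $C_3$, put
$$\Delta_0=\lceil\log_2\kappa+C_3\ln^3(2+\ln\kappa)\rceil,\qquad t=2^{b-\Delta_0},\qquad L=2^{c_0+2}.$$
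Then $t\ge5m/G(\kappa)$, provided the constant in $G$ is large enough.

*The checks.* Consider each integer $0\le a<b-\Delta_0$, each map $h$ in the corresponding list from Lemma A.4, and each bucket $\mathcal B=h^{-1}(z)\cap[m]$. Choose vectors $w_i$ as in Lemma A.5, in dimension $s=O(\ln(|\mathcal B|+3))$. Normalized random sign vectors work, by Hoeffding's inequality. Include the $s^2$ checks that express $\sum_{i\in\mathcal B}w_iw_i^\top\otimes M_i=0$.

*Counting the checks.* The function $x\mapsto\ln^2(x+3)$ is concave for $x\ge0$. So one map $h$ contributes $O(K\ln^2(m/K+3))=O(2^a(\Delta+1)^2)$ checks, where $\Delta=b-a$. For universal constants $C_1,C_2$, the total is at most
$$m\sum_{\Delta>\Delta_0}2^{-\Delta}e^{C_1\ln^3(\Delta+2)}\le m\,2^{-\Delta_0}e^{C_2\ln^3(\Delta_0+2)}.$$
Since $\ln(\Delta_0+2)\le\ln(2+\ln\kappa)+O(\ln C_3)$, this is at most $m/\kappa=c$ when $C_3$ is large enough. Pad with zero rows to obtain $H^\star$.

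*The weight bound.* Suppose a codeword has $\operatorname{wt}(M)<t\operatorname{mrk}(M)$. Replace it by its compression from Lemma A.3, which has weight $N=\tau n$ with $1\le\tau<t$. Let $a=\lfloor\log_2\tau\rfloor$, so that $0\le a<b-\Delta_0$.

The families $(P_i)$ and $(Q_i)$, padded with zeros, are $a$-sources of mass $N$. Moreover $K^{-1}\sum_iP_i\preceq(2\tau/K)I\preceq LI$, which implies
$$\operatorname{tr}(P_{\mathcal B}-LI)_+\le\Big\|P_{\mathcal B}-\frac1K\sum_iP_i\Big\|_1.$$
The same holds for $Q_{\mathcal B}$. Sum Lemma A.5 over the buckets of $h$, and average over $h$. Lemma A.4 gives $N\le24\eta N<N$, a contradiction. ∎

### A.5 From one code to almost every dictionary

Call $H\in\mathbb C^{c\times m}$ *$n$-bad* if it has an $n\times n$ codeword of maximal rank $n$ and weight less than $tn/5$. Any codeword with $\operatorname{wt}<(t/5)\operatorname{mrk}$ has a submatrix codeword of this kind for some $n$.

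We claim that, for fixed $n$, the matrix $H^\star$ is not a limit of $n$-bad matrices. Suppose it is. Apply Lemma A.3 to each witnessing codeword, and normalize so that $\sum_i\|M_i\|_F^2=1$. Along a subsequence, the matrix size is constant and the codewords and projections converge. The limit is a nonzero codeword $M$ of $H^\star$, together with orthogonal projections satisfying
$$P_iM_i=M_i,\qquad Q_iM_i^\top=M_i^\top,\qquad\sum_iP_i\preceq\tfrac{2t}5I,\qquad\sum_iQ_i\preceq\tfrac{2t}5I.$$

Let $R=\operatorname{mrk}(M)\ge1$. Let $U$ and $U'$ be the column and row spaces of a rank-$R$ matrix in the span of the $M_i$. By Lemma 2.5, composing $M_i$ with the quotient by $U$ leaves a matrix whose rows lie in $U'$. These rows also lie in $\operatorname{im}Q_i$. Hence
$$\operatorname{rank}M_i\le\dim(\operatorname{im}P_i\cap U)+\dim(\operatorname{im}Q_i\cap U')\le\operatorname{tr}(P_i\Pi_U)+\operatorname{tr}(Q_i\Pi_{U'}),$$
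where $\Pi_U$ and $\Pi_{U'}$ are orthogonal projections. Summing over $i$ gives $\operatorname{wt}(M)\le4tR/5$, contrary to Proposition A.6. This proves the claim.

By Chevalley's theorem, the $n$-bad matrices form a constructible set. A Zariski-dense constructible subset of $\mathbb C^{c\times m}$ is dense in the usual topology. So the $n$-bad set lies in the zero set of a nonzero polynomial, and its real points form a null set. Taking the union over $n$, we find that for almost every real $H$, all codewords satisfy $\operatorname{wt}\ge(t/5)\operatorname{mrk}$.

This property depends only on the row space of $H$. For Gaussian $H$ and $V$, the row space of $H$ and the kernel of $V$ have the same distribution. For any pencil $M$, the tuple $(M(v_i))_i$ satisfies every relation in $\ker V$. Hence $\operatorname{gain}(V)\le5m/t\le G(\kappa)$ almost surely. ∎

### A.6 Lower bounds on the gain

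Choose $s=\lfloor m/(c+1)\rfloor\ge\kappa/4$ disjoint subsets of $[m]$, each of size $c+1$. Let $b_l\ne0$ be orthogonal to the $d-1$ features outside the $l$-th subset. The pencil $\operatorname{diag}(\langle b_l,v\rangle)_{l\le s}$ has rank at most one at every feature, and maximal rank $s$. This completes the proof of Theorem 3.1.

For Remark 3.5, let $w_i\in\mathbb R^c$ be the columns of a generic $H$ with row space $\ker V$. Let $\mathcal X_\ell\subseteq\mathbb R^m$ consist of the evaluations of degree-$\ell$ forms at the $w_i$, and put $n_\ell=\binom{\ell+c-1}{c-1}$. When $n_\ell\le m$, genericity ensures that $\mathcal X_\ell$ projects isomorphically onto any $n_\ell$ coordinates.

Take the largest $\ell$ with $n_{\ell+1}\le m/2$. Since $4^c\le m$, we have $\ell\ge c-1$. Also $n_{j+1}\le2n_j$ for $j\ge c-2$, so $n_\ell>m/8$.

Let $x_i$ list the degree-$\ell$ monomials of $w_i$. Let $y_i$ be the columns of a matrix whose rows form a basis of $\mathcal X_{\ell+1}^\perp$. Then $(x_iy_i^\top)_i$ is a codeword of $H$, so it equals $(M(v_i))_i$ for some pencil $M$. Any $n_\ell$ of the $x_i$ are independent. So are any $n_\ell$ of the $y_i$, because $m-n_\ell\ge n_{\ell+1}$. Thus $\sum_{i\le n_\ell}x_iy_i^\top$ has rank $n_\ell>m/8$. ∎

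## B Proofs of Theorem 3.6 and Corollary 3.7

### B.1 Proof of Theorem 3.6

For almost every dictionary, every set $I\subseteq[m]$ with $|I|\le p$ has two properties.

1. *Relations can take arbitrary values on $I$.* This holds because the features outside $I$ span $\mathbb R^d$.
2. *Coordinatewise products of pairs of relations supported outside $I$ span $\mathbb R^{[m]\setminus I}$.* These relations form a generic subspace of dimension $s=m-|I|-d\ge\sqrt{2m}$. Write it as the row space of a matrix with columns $w_j\in\mathbb R^s$. Since $s(s+1)/2\ge m$, the matrices $w_jw_j^\top$ are generically independent, which is equivalent to the property.

*Part (a).* Fix $1\le\ell\le p$. Let $T_i=D_x^{\ell-1}\partial_aE_i(0,0)$, a symmetric $(\ell-1)$-linear map into $W_i$. Define the symmetric array
$$F(i_1,\dots,i_\ell)=D^\ell f(0)[v_{i_1},\dots,v_{i_\ell}]-\sum_{u=1}^\ell T_{i_u}\big[(v_{i_{u'}})_{u'\ne u}\big].$$
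For distinct indices, differentiate the identity of Definition 2.4 at $a=0$, once in each of $a_{i_1},\dots,a_{i_\ell}$. Because $E_i(x,0)=0$, the result is $F(i_1,\dots,i_\ell)=0$.

We show that $F$ also vanishes on tuples with repetitions. Let $\ell\ge2$. Each term of $F$ depends on $i_1$ only linearly through $v_{i_1}$, or on $i_2$ only linearly through $v_{i_2}$. So for all relations $\alpha,\beta$,
$$\sum_{i,i'}\alpha_i\beta_{i'}F(i,i',i_3,\dots,i_\ell)=0.\tag{B.1}$$
Suppose $F\ne0$, and choose a nonzero entry with as many distinct indices as possible. By symmetry, write it as $F(j,j,i_3,\dots,i_\ell)$. Let $I=\{i_3,\dots,i_\ell\}$ and $F_{ii'}=F(i,i',i_3,\dots,i_\ell)$.

- If $j\notin I$, maximality gives $F_{ii'}=0$ for distinct $i,i'\notin I$. Apply (B.1) to relations supported outside $I$. Property 2 gives $F_{jj}=0$.
- If $j\in I$, maximality gives $F_{ii'}=0$ unless $i,i'\in I$. Then (B.1) and property 1 give $F_{jj}=0$.

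Both cases are contradictions, so $F=0$.

Summing $F$ against a relation $\alpha$ in its first index now gives $\sum_i\alpha_iT_i=0$. Hence $T_i=T^{(\ell)}(v_i)$ for a linear map $T^{(\ell)}$. By multilinearity, $F=0$ implies
$$D^\ell f(0)[x,\dots,x]=\ell\,T^{(\ell)}(x)[x,\dots,x].$$
Flatten $T^{(1)},\dots,T^{(p)}$ and place them side by side to form a pencil $M$. The Taylor polynomial of $f$ equals $f(0)+M(x)\phi(x)$ for a polynomial map $\phi$. The columns of $M(v_i)$ lie in $W_i$, so Theorem 3.1 gives $\operatorname{mrk}(M)\le G(\kappa)w$. Now apply (2.1).

*Part (b).* In Definition 2.3, write $q_l(x)=q_l(0)+\langle s_l(x),x\rangle$ with $s_l$ a polynomial map. The experts
$$E_i(x,a)=a\sum_l\big(q_l(x)L_lv_i+\langle s_l(x),v_i\rangle u_l\big)$$
satisfy $\sum_iE_i(x,a_i)=f(x)-f(0)$ whenever $x=\sum_ia_iv_i$. Expert $i$ takes values in the span of the vectors $L_lv_i$ and $u_l$. ∎

### B.2 Proof of Corollary 3.7

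Suppose a polynomial has mixture rank $R$. Restrict it to the common kernel of the linear parts of the $q_l$. There, its quadratic part takes values in the span of the $u_l$. So the quadratic part maps a subspace of dimension at least $d-R$ into one of dimension at most $R$. This remains true after complexification.

For the MLP, the quadratic part is a nonzero multiple of $A(Bx)^{\circ2}$, where the square is coordinatewise. The coordinatewise squares of an $e$-dimensional subspace span at least $e$ dimensions, as one sees by squaring a basis in reduced echelon form. For invertible $A$ and $B$, it follows that $R\ge d/2$.

For larger widths, put $R_0=\lceil d/2\rceil-1$. Consider the complex pairs $(A,B)$ for which $A(Bx)^{\circ2}$ maps some $(d-R_0)$-dimensional subspace into some $R_0$-dimensional subspace. This set is Zariski closed, because Grassmannians are projective. It omits invertible pairs padded with zeros, so its real points form a null set. Outside this set, Theorem 3.6(a) gives $d/2\le2G(\kappa)w+1$. ∎

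## C Proof of Theorem 3.8

We may take $L_i$ to be a best rank-$r$ approximation of $M(v_i)$. Then $\nu=\sum_i\|L_i\|_1\le m\sqrt r$. Factor $L_i=X_iY_i^\top$ with $\|X_i\|_F^2=\|Y_i\|_F^2=\|L_i\|_1$.

The matrices $S=\sum_iX_iX_i^\top$ and $S'=\sum_iY_iY_i^\top$ both have trace $\nu$. Let $\Pi$ and $\Pi'$ project away from their top $R$ eigenvectors, or from all eigenvectors if there are fewer than $R$. Then $\|\Pi S\Pi\|_F^2$ and $\|\Pi'S'\Pi'\|_F^2$ are at most $\nu^2/R$.

Put $\bar M=\Pi M\Pi'$, $\bar L_i=\Pi L_i\Pi'$ and $M'=M-\bar M$, so that $\operatorname{mrk}(M')\le2R$. Since $\langle\bar L_i,\bar L_j\rangle=\langle X_i^\top\Pi X_j,\,Y_i^\top\Pi'Y_j\rangle$, Cauchy–Schwarz gives
$$\sum_{i,j}|\langle\bar L_i,\bar L_j\rangle|\le\|\Pi S\Pi\|_F\,\|\Pi'S'\Pi'\|_F\le m^2r/R.$$

Let $\alpha^2=\sum_i\|\bar M(v_i)\|_F^2$ and $\beta=\delta\sqrt m$. The lower frame bound gives $\sum_a\|\bar M(e_a)\|_F^2\le\alpha^2/\lambda$. The triangle inequality gives $\sum_i\|\bar L_i\|_F^2\le(\alpha+\beta)^2$. Therefore
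$$\begin{aligned}\alpha^2-\alpha\beta&\le\sum_i\langle\bar M(v_i),\bar L_i\rangle\le\frac\alpha{\sqrt\lambda}\Big(\sum_{i,j}\langle v_i,v_j\rangle\langle\bar L_i,\bar L_j\rangle\Big)^{1/2}\\&\le\frac\alpha{\sqrt\lambda}\Big(\alpha+\beta+m\sqrt{\mu r/R}\Big).\end{aligned}$$
Since $\lambda\ge2$, rearranging gives $\alpha\le6\beta+4m\sqrt{\mu r/(\lambda R)}$. Divide by $\sqrt m$. ∎

## References

- [BJP18] M. Bläser, G. Jindal, A. Pandey. A deterministic PTAS for the commutative rank of matrix spaces. *Theory of Computing*, 2018.
- [Boi25] E. Boix-Adsera. Secret mixtures of experts inside your LLM. arXiv:2512.18452.
- [BR25] E. Boix-Adsera, P. Rigollet. The power of fine-grained experts. arXiv:2505.06839.
- [Bri+23] T. Bricken et al. Towards monosemanticity. *Transformer Circuits*, 2023.
- [DPVR12] A. De, C. Portmann, T. Vidick, R. Renner. Trevisan's extractor in the presence of quantum side information. *SIAM J. Comput.*, 2012. arXiv:0912.5514.
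- [DS89] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- [Elh+22] N. Elhage et al. Toy models of superposition. *Transformer Circuits*, 2022.
- [FHS13] O. Fawzi, P. Hayden, P. Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. *J. ACM*, 2013.
- [Fla62] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- [GGOW18] A. Garg, L. Gurvits, R. Oliveira, A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *GAFA*, 2018.
- [GKP26] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
- [GLR10] V. Guruswami, J. Lee, A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.
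- [GW97] O. Goldreich, A. Wigderson. Tiny families of functions with random properties. *Random Structures & Algorithms*, 1997.
- [HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- [HM07] U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.
- [Ind07] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*, 2007.
- [Lin+25] J. Lindsey et al. Sparse mixtures of linear transforms. *Transformer Circuits*, 2025.
- [Old+25] J. Oldfield et al. Towards interpretability without sacrifice: faithful dense layer decomposition with mixture of decoders. *NeurIPS*, 2025.
- [Pis09] G. Pisier. Remarks on the non-commutative Khintchine inequalities for $0<p<2$. *J. Funct. Anal.*, 2009.
- [RVW00] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders and extractors. *FOCS*, 2000.
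- [SS96] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- [WGB26] H. Wong, S. Goel, E. Boix-Adserà. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301.
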